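\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\allowdisplaybreaks
\newcommand{\eqdef}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\Rt}{\mathsf{R}}

\begin{document}

\title{Private Retrieval Without Striping and Private Repair: Nearly Tight Bounds for MDS Array Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $[n,k]$ maximum distance separable (MDS) array code whose systematic nodes hold whole files, where up to $T<n-k$ nodes collude. For an explicit code, we prove that any file can be retrieved at rate $(n-k-T)/n$ while hiding both the file and the node that stores it, and that any node can be repaired from a fraction $1/(n-k-T)$ of each other node while hiding which node failed. No MDS code and no single-round zero-error protocol, linear or not, can increase the number $n-k-T$ by more than $1/(n-k-T+1)$ for retrieval (if $k>n/2$ and the number of files tends to infinity), or by more than $T\sqrt{2/(n-k)}$ for repair (if $k\geq T+\sqrt{2(n-k)}$). When the storing node is public and $k\geq2$, we determine the asymptotic capacity exactly. For distance-optimal local reconstruction codes with locality $r\mid k$ and minimum distance $d$, where $T+2\leq d\leq r$, we show that the best asymptotic rate without striping is governed by $d$ rather than by the code rate.
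\end{abstract}

\section{Introduction}

A private information retrieval (PIR) protocol lets a user obtain a file from a set of storage nodes without telling them which file it is. The problem goes back to Chor \emph{et al.} \cite{cho95}. For large files, the figure of merit is the PIR rate, i.e., the file size divided by the total download, and its supremum is the PIR capacity.

Sun and Jafar \cite{SunJafar} found the capacity for replicated data. For a distributed storage system (DSS) in which every file is encoded by an $[n,k]$ maximum distance separable (MDS) code and nodes do not collude, Banawan and Ulukus \cite{BanUlu} found the MDS-PIR capacity, which tends to $1-k/n$ as the number of files grows (see also \cite{taj18}). If $T$ nodes collude, Freij-Hollanti \emph{et al.} \cite{FGHK} achieved the rate $(n-k-T+1)/n$ with generalized Reed-Solomon codes.

A DSS must also repair failed nodes, and it is natural to ask whether efficient repair and efficient PIR are compatible. Kumar \emph{et al.} \cite{KLRG-ITW,KLRG} addressed this question for Pyramid codes \cite{Hua07} and other local reconstruction codes (LRCs) \cite{Hua12,Kam14}, and concluded that low repair locality is compatible with the MDS-PIR capacity. PIR from codes with low repair bandwidth was studied in \cite{LTFH,LKH}.

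All of these works assume that each file is \emph{striped}, i.e., cut into pieces that are spread over the nodes. LRCs, however, were designed for systems such as that of \cite{Hua12}, where a requested data item typically lies on a single systematic node. In that layout a private user has to hide the node as well as the file. The protocols above can do so by retrieving a whole codeword, but their rate then drops below $1/k$. Systematic codes across files were considered by Sun and Tian \cite{SunTian} and by Xu \emph{et al.} \cite{Xu26}, for noncolluding nodes and at most $k$ files in total.

The same obstacle arises in repair. By the cut-set bound \cite{Dim10}, the $n-1$ helpers of a failed node of an MDS code must on average send at least a fraction $1/(n-k)$ of their content. Array codes such as those of Ye and Barg \cite{YeBarg} attain this, but the function requested from a helper identifies the failed node. Kruglik \emph{et al.} \cite{Kru24} introduced \emph{private repair}, where any $T$ helpers must learn nothing about which node failed, and gave schemes for Reed-Solomon codes. In those schemes each helper sends at least a fraction $1/(1+\log_2(n-k))$ of its content. Hence, the total download is $\Omega(n/\log n)$ node contents, while the cut-set bound is a constant at any fixed code rate.

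In this paper, we determine the cost of both tasks up to a small explicit gap. We give one protocol that, on the Ye-Barg code, retrieves an unstriped file at rate $(n-k-T)/n$ for any number of files, and privately repairs any node with a total download of $(n-1)/(n-k-T)$ node contents. We then prove converse bounds for all MDS codes and all single-round zero-error protocols, with no linearity assumption. They have the following consequences.
\begin{itemize}
\item For $k>n/2$ and many files, giving up striping costs almost exactly one parity node. The remaining gap in rate is $1/\bigl(n(n-k-T+1)\bigr)$ (Theorem~\ref{th:ret}).
\item For fixed $T$ and $k,n-k\to\infty$, private repair is exactly as expensive as cut-set repair with $T-o(1)$ fewer parity nodes. If $k/n\to R>0$ and $T/n\to\tau<1-R$, the minimum download tends to $1/(1-R-\tau)$ node contents (Theorem~\ref{th:rep}).
\item If the storing node need not be hidden and $k\geq2$, the converse is tight and gives the asymptotic capacity (Theorem~\ref{th:pub}).
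\item Without striping, locality has a price. For distance-optimal LRCs with locality $r\mid k$ and minimum distance $d$, where $T+2\leq d\leq r$, the best asymptotic rate is governed by $d$ (Theorem~\ref{th:lrc}).
\end{itemize}

\section{Definitions and Preliminaries}

We write $\Nat{a}\eqdef\{1,\ldots,a\}$. Sets are calligraphic, and vectors and matrices are bold. For a set of nodes $\set S$, we let $Y_{\set S}\eqdef(Y_l)_{l\in\set S}$ and $\beta(\set S)\eqdef\sum_{l\in\set S}\beta_l$. The symbol $[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise. Throughout, $T\geq1$ and $\rho\eqdef n-k>T$.

The DSS stores $kf$ independent files $X_j^{(m)}$, $j\in\Nat{k}$, $m\in\Nat{f}$, each uniform over a finite alphabet $\Sigma$. Logarithms and entropies are to the base $|\Sigma|$ unless a base is shown, so a file has size $1$. Node $l\in\Nat{n}$ stores $Y_l\in\Sigma^f$, a function of the files. The files are \emph{unstriped}, i.e.,
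\begin{align*}
Y_j=\bigl(X_j^{(1)},\ldots,X_j^{(f)}\bigr),\quad j\in\Nat{k}.
\end{align*}
The storage code is an $[n,k]$ \emph{MDS code} if any $k$ of $Y_1,\ldots,Y_n$ determine the files. In that case, any $k$ of them are independent and uniform. The code need not be linear.

\subsection{Private Retrieval}

To request the file $(m,j)$, the user draws a random variable $Q$, which takes finitely many values and is independent of the files. It determines the queries $Q_1,\ldots,Q_n$. Node $l$ returns a function $A_l$ of $(Q_l,Y_l)$, whose alphabet is determined by $Q_l$. The \emph{load} $\beta_l$ is the expected logarithm of the size of this alphabet, so that $H(A_l|Q)\leq\beta_l$.

\begin{definition}\label{def:ret}
A retrieval protocol is \emph{$T$-private} if
\begin{enumerate}
\item $Q$ and $A_1,\ldots,A_n$ determine the requested file, and
\item for every set $\set T$ of $T$ nodes, the distribution of $Q_{\set T}$ is the same for all requests $(m,j)$.
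\end{enumerate}
Its rate is $\Rt\eqdef1/\beta(\Nat{n})$. The supremum of $\Rt$ over all alphabets, $[n,k]$ MDS codes, and $T$-private protocols is denoted by $\Cp_f$.
\end{definition}

By the second condition, the loads do not depend on the request. If that condition is imposed only among requests with the same $j$, we say that \emph{the storing node is public}. The loads may then depend on $j$, the rate is that of the worst $j$, and the supremum is denoted by $\Cp_f^{\mathsf{pub}}$.

\subsection{Private Repair}

For repair, we treat the content of a node as a single block, i.e., $f=1$. A request is an index $j\in\Nat{n}$, and only the nodes $l\neq j$ are queried.

\begin{definition}[{See \cite{Kru24}}]\label{def:rep}
A repair protocol is \emph{$T$-private} if $Q$ and $(A_l)_{l\neq j}$ determine $Y_j$ and, for every set $\set T$ of $T$ nodes, the distribution of $Q_{\set T}$ is the same for all $j\notin\set T$. Its \emph{bandwidth} is the average over $j$ of $\sum_{l\neq j}\beta_l$. The infimum of the bandwidth over all alphabets, $[n,k]$ MDS codes, and $T$-private repair protocols is denoted by $\gamma^*$.
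\end{definition}

Again, $\beta_l$ is the same for all $j\neq l$. The cut-set bound reads $\gamma^*\geq(n-1)/\rho$.

\subsection{Local Reconstruction Codes}

We use the structure of distance-optimal information locality codes from \cite{Kam14,KLRG-ITW}, stated for an arbitrary alphabet.

\begin{definition}\label{def:lrc}
Let $r\mid k$ and $\delta\geq2$. A storage code is a \emph{distance-optimal $(r,\delta)$ LRC} if
\begin{enumerate}
\item it has $k/r$ disjoint local groups, each consisting of $r$ systematic nodes and $\delta-1$ parity nodes that form an $[r+\delta-1,r]$ MDS code, and
\item its minimum distance is $d=a+\delta$, where $a\eqdef n-\frac kr(r+\delta-1)$ is the number of remaining (global) parity nodes.
\end{enumerate}
\end{definition}

\section{MDS Array Codes Allow Near-Optimal Private Retrieval and Repair}
\label{sec:main}

Fix $w\in\Nat{\rho-T}$. The best rate is obtained for $w=1$, while a larger $w$ reduces the file size. Let
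\begin{align*}
s\eqdef\rho-T-w+1,\quad g\eqdef\lceil n/w\rceil,\quad\alpha\eqdef s^{g+1},
\end{align*}
and partition the nodes into nonempty classes $\set N_1,\ldots,\set N_g$ of size at most $w$. In a finite field $\F$ with at least $ns$ elements, choose distinct elements $\lambda_{l,u}$, $l\in\Nat{n}$, $u\in\Nat{s}$. For $\bm b\in\Nat{s}^g$ and $l\in\set N_\kappa$, write $\lambda_l(\bm b)\eqdef\lambda_{l,b_\kappa}$. Finally, let $e_\kappa\eqdef\kappa+g\alpha\kappa^2$, let $\K=\F(\omega)$ be an extension of degree $\alpha e_g+1$, and put $\omega_\kappa\eqdef\omega^{e_\kappa}$.\footnote{The extension is needed only for repair. For retrieval one may take $\K=\F$ and $\omega_\kappa=1$.}

We take $\Sigma=\K^\alpha$ and index the $\alpha$ symbols of a block by the \emph{positions} $(\bm b,v)\in\Nat{s}^g\times\Nat{s}$. For each $m$, the files $X_1^{(m)},\ldots,X_k^{(m)}$ are encoded systematically into blocks $c_1^{(m)},\ldots,c_n^{(m)}$ such that
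\begin{align}\label{eq:code}
\sum_{l=1}^nP\bigl(\lambda_l(\bm b)\bigr)\,c_l^{(m)}(\bm b,v)=0
\end{align}
for every position $(\bm b,v)$ and every polynomial $P$ of degree less than $\rho$. At each position this is an $[n,k]$ generalized Reed-Solomon code, so the array code is MDS. For $w=1$, it consists of $s$ copies of a code of Ye and Barg \cite{YeBarg}. Sharing a coordinate of $\bm b$ among several nodes is a known way to reduce the file size (see \cite{RTGE}).

Let $\pi_\kappa(\bm b,u)$ be the position obtained from $(\bm b,u)$ by exchanging $b_\kappa$ and $u$. Note that $\pi_\kappa$ permutes the positions. We also define
\begin{align*}
N_{\kappa,u}(x)\eqdef\prod_{l\in\set N_\kappa}(x-\lambda_{l,u}).
\end{align*}
Suppose that the user wants the block $c_j^{(m^*)}$, where $j\in\set N_{\kappa^*}$. The protocol has three steps.

\begin{enumerate}
\item[a)] \textbf{Draw the query polynomials.} For every $m\in\Nat{f}$, $\kappa\in\Nat{g}$, and position $(\bm b,u)$, the user draws an independent uniform polynomial $Z_{m,\kappa,\bm b,u}\in\F[x]$ of degree less than $T$, and forms
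\begin{multline}\label{eq:poly}
P_{m,\kappa,\bm b,u}(x)\eqdef N_{\kappa,u}(x)\,Z_{m,\kappa,\bm b,u}(x)\\
+[m=m^*,\kappa=\kappa^*]\,\frac{N_{\kappa^*,u}(x)}{x-\lambda_{j,u}}.
\end{multline}

\item[b)] \textbf{Query the nodes.} Node $l$ receives the values $P_{m,\kappa,\bm b,u}(\lambda_l(\bm b))$ for all $m$, $\bm b$, $u$, and all $\kappa$ with $l\notin\set N_\kappa$. For each $\bm b\in\Nat{s}^g$, it returns the symbol
\begin{multline}\label{eq:ans}
y_l(\bm b)\eqdef\sum_{\kappa:\,l\notin\set N_\kappa}\omega_\kappa\sum_{m,u}P_{m,\kappa,\bm b,u}\bigl(\lambda_l(\bm b)\bigr)\\
\times c_l^{(m)}\bigl(\pi_\kappa(\bm b,u)\bigr).
\end{multline}
Its load is thus $s^g/\alpha=1/s$.

\item[c)] \textbf{Form the syndromes.} The user computes
\begin{align}\label{eq:syn}
\sigma_i(\bm b)\eqdef\sum_{l=1}^n\lambda_l(\bm b)^i\,y_l(\bm b),\quad0\leq i<s,
\end{align}
and solves these $\alpha$ linear equations for $c_j^{(m^*)}$. For repair, $f=1$, node $j$ is not queried, and the term $l=j$ is left out of \eqref{eq:syn}.
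\end{enumerate}

For $w=1$, the second term of \eqref{eq:poly} is the repair query of \cite{YeBarg}. Masking by random polynomials of degree less than $T$ is as in \cite{FGHK}. The new point is that each answer superposes dummy repairs for the other classes. The factors $N_{\kappa,u}$ make all of these vanish from the same $s$ syndromes, so the download does not grow with their number.

The following theorems, proved in Section~\ref{sec:proofs}, show that the protocol is correct and that little can be gained over it.

\begin{theorem}[Retrieval]\label{th:ret}
For every $f$, the protocol above is a $T$-private retrieval protocol of rate $(n-k-T-w+1)/n$. In particular, $\Cp_f\geq(n-k-T)/n$. Conversely, if $k>n/2$, then
\begin{align*}
\Cp_f\leq\frac1n\left(n-k-T+\frac1{n-k-T+1}\right)+\frac2f.
\end{align*}
\end{theorem}

\begin{theorem}[Repair]\label{th:rep}
The protocol above is a $T$-private repair protocol of bandwidth $(n-1)/(n-k-T-w+1)$. Moreover,
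\begin{align*}
\frac{n-1}{n-k-T+\Delta}\leq\gamma^*\leq\frac{n-1}{n-k-T}
\end{align*}
holds with each of the values
\begin{align}
\Delta&=\frac Tt+\frac{t-1}2,&&t\in\Nat{k},\label{eq:D1}\\
\Delta&=\frac Tt+\frac{T(t-1)}{2(n-k)},&&t\in\Nat{k},\ t\leq k-T.\label{eq:D2}
\end{align}
\end{theorem}

If $k\geq T+\sqrt{2\rho}$, then $t=\lceil\sqrt{2\rho}\,\rceil$ in \eqref{eq:D2} gives $\Delta\leq T\sqrt{2/\rho}$. For fixed $T$ and $k,\rho\to\infty$, the choice $t=\min\{k-T,\lceil\sqrt{2\rho}\,\rceil\}$ gives $(n-1)/\gamma^*=n-k-T+o(1)$. If $k/n\to R>0$ and $T/n\to\tau<1-R$, then $t=\lceil\sqrt T\,\rceil$ in \eqref{eq:D1} gives $\gamma^*\to1/(1-R-\tau)$. Also, \eqref{eq:D2} with $T=1$ and $t=2$ shows that private repair cannot approach the cut-set bound when $k\geq3$ and $n-k\geq2$.

For $w=1$ and $s\geq2$, the file size is exponential in $n$, although it does not depend on $f$. Taking $w=\lceil\epsilon n\rceil\leq\rho-T$ lowers the rate by less than $\epsilon$ and reduces the file size to $n^{O(1/\epsilon)}$ symbols of $\F$.

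The converse of Theorem~\ref{th:ret} rests on two inequalities that are exactly tight when the storing node is public.

\begin{theorem}[Public storing node]\label{th:pub}
Let $k\geq2$ and
\begin{align*}
\Cp_\infty^{\mathsf{pub}}\eqdef\max\left\{\frac{n-k-T}{n-1},\ \frac{n-k-T+1}{2n-k-T}\right\}.
\end{align*}
Then $\Cp_\infty^{\mathsf{pub}}\leq\Cp_f^{\mathsf{pub}}\leq\Cp_\infty^{\mathsf{pub}}+2/f$ for every $f$.
\end{theorem}

Both terms of the maximum are smaller than $(n-k-T+1)/n$. Hence, for $k\geq2$, $n-k\geq2$, and $T=1$, no MDS code reaches the asymptotic MDS-PIR capacity without striping. For LRCs the loss can be much larger.

\begin{theorem}[LRCs]\label{th:lrc}
Let $T+2\leq d\leq r$. For every code as in Definition~\ref{def:lrc}, every $T$-private retrieval protocol has rate
\begin{align*}
\Rt\leq\frac1{n-a}\left(d-T-1+\frac1{d-T}\right)+\frac2f.
\end{align*}
For the same parameters, there is a Pyramid array code that achieves $\Rt=(d-T-1)/n$ for every $f$.
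\end{theorem}

For instance, consider the parameters of \cite{Hua12}, namely $n=16$, $k=12$, $r=6$, and $\delta=a=2$, and let $T=1$. The asymptotic rate of any such LRC is at most $1/6$. A $[16,12]$ MDS array code achieves $3/16$ by Theorem~\ref{th:ret}, and the asymptotic MDS-PIR capacity with striping is $1/4$.

\begin{example}
Let $n=7$, $k=4$, and $T=w=1$. Then $s=2$, $\set N_\kappa=\{\kappa\}$, and $\alpha=2^8$. For retrieval we can take $\K=\F=\GF(2^4)$ and $\omega_\kappa=1$. Suppose that the user wants a file on node $1$. The coefficient with index $(m,\kappa,\bm b,u)$ sent to node $l\neq\kappa$ is
\begin{align*}
(\lambda_{l,b_l}-\lambda_{\kappa,u})\,Z_{m,\kappa,\bm b,u}+[m=m^*,\kappa=1].
\end{align*}
It is uniform, since $Z_{m,\kappa,\bm b,u}$ is a uniform scalar. Writing $\bm b=(b_1,\bm b')$, the user obtains
\begin{align*}
\begin{pmatrix}\sigma_0(\bm b)\\ \sigma_1(\bm b)\end{pmatrix}
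=\begin{pmatrix}1&1\\ \lambda_{1,1}&\lambda_{1,2}\end{pmatrix}
\begin{pmatrix}c_1^{(m^*)}\bigl((1,\bm b'),b_1\bigr)\\[1mm] c_1^{(m^*)}\bigl((2,\bm b'),b_1\bigr)\end{pmatrix}.
\end{align*}
Thus, seven downloaded symbols yield two symbols of the file. The rate is $2/7$, compared with $3/28$ for retrieving a whole codeword at the asymptotic MDS-PIR capacity. The asymptotic upper bound is $1/3$. For repair, Theorem~\ref{th:rep} gives $9/4\leq\gamma^*\leq3$, while the cut-set bound is $2$.
\end{example}

\section{Proofs of Theorems~\ref{th:ret}--\ref{th:lrc}}
\label{sec:proofs}

We first prove the achievability parts, then the converses for retrieval, and finally the converse for repair.

\subsection{Achievability}

\emph{Privacy.} Fix $(m,\kappa,\bm b,u)$ and a set $\set T$ of $T$ nodes. These nodes see $P_{m,\kappa,\bm b,u}$ at the points $\lambda_l(\bm b)$, $l\in\set T\setminus\set N_\kappa$. There are at most $T$ such points, they are distinct, and none is a root of $N_{\kappa,u}$. The values are therefore independent and uniform, whatever the request. Different indices use independent polynomials, so $Q_{\set T}$ is uniform. This proves privacy for both retrieval and repair.

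\emph{Theorem~\ref{th:ret}.} Fix $\bm b$ and $0\leq i<s$, and consider the contribution of one triple $(m,\kappa,u)$ to $\sigma_i(\bm b)$. Write $P=P_{m,\kappa,\bm b,u}$ and $(\bm b',v)=\pi_\kappa(\bm b,u)$. We have $\lambda_l(\bm b')=\lambda_l(\bm b)$ for $l\notin\set N_\kappa$, and $\lambda_l(\bm b')=\lambda_{l,u}$ for $l\in\set N_\kappa$. The degree of $x^iP(x)$ is at most $(s-1)+w+(T-1)=\rho-1$. Hence, \eqref{eq:code} at the position $(\bm b',v)$ gives
\begin{multline}\label{eq:key}
\sum_{l\notin\set N_\kappa}\lambda_l(\bm b)^iP\bigl(\lambda_l(\bm b)\bigr)c_l^{(m)}(\bm b',v)\\
=-\sum_{l\in\set N_\kappa}\lambda_{l,u}^i\,P(\lambda_{l,u})\,c_l^{(m)}(\bm b',v).
\end{multline}
For $l\in\set N_\kappa$, \eqref{eq:poly} shows that $P(\lambda_{l,u})=0$ unless $(m,l)=(m^*,j)$. In that case, the value is
\begin{align*}
\nu_u\eqdef\prod_{l'\in\set N_{\kappa^*}\setminus\{j\}}(\lambda_{j,u}-\lambda_{l',u})\neq0.
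\end{align*}
Summing over $(m,\kappa,u)$, we obtain
\begin{align}\label{eq:van}
\sigma_i(\bm b)=-\omega_{\kappa^*}\sum_{u=1}^s\lambda_{j,u}^i\,\nu_u\,c_j^{(m^*)}\bigl(\pi_{\kappa^*}(\bm b,u)\bigr).
\end{align}
For each $\bm b$, this is an invertible Vandermonde system. Since $\pi_{\kappa^*}$ is a permutation, the whole block is recovered. The total load is $n/s$.

\emph{Theorem~\ref{th:rep}.} Now $f=1$, and the user knows the $\alpha$ symbols $\sigma_i(\bm b)-\lambda_j(\bm b)^iy_j(\bm b)$. By \eqref{eq:ans} and \eqref{eq:van}, they form the vector
\begin{align*}
\Bigl(\sum_{\kappa=1}^g\omega^{e_\kappa}\bm M_\kappa\Bigr)\bm c_j,
\end{align*}
where $\bm c_j\in\K^\alpha$ is the lost block and $\bm M_1,\ldots,\bm M_g$ are $\alpha\times\alpha$ matrices over $\F$ known to the user. The answer $y_j$ has no term with $\kappa=\kappa^*$. Thus, $\bm M_{\kappa^*}$ comes from \eqref{eq:van} alone and is invertible.

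Expand $\phi(x)\eqdef\det\sum_\kappa x^{e_\kappa}\bm M_\kappa$ by linearity in the columns. The term that takes column $i$ from $\bm M_{\kappa_i}$, $i\in\Nat{\alpha}$, is a scalar multiple of $x^{\sum_ie_{\kappa_i}}$. Its exponent equals $\alpha e_{\kappa^*}$ only if
\begin{align*}
\sum_{i=1}^\alpha(\kappa_i-\kappa^*)+g\alpha\sum_{i=1}^\alpha\bigl(\kappa_i^2-(\kappa^*)^2\bigr)=0.
\end{align*}
The first sum has absolute value less than $g\alpha$, so both sums vanish. It follows that $\sum_i(\kappa_i-\kappa^*)^2=0$. The coefficient of $x^{\alpha e_{\kappa^*}}$ in $\phi$ is therefore $\det\bm M_{\kappa^*}\neq0$. Thus, $\phi\in\F[x]$ is nonzero and has degree at most $\alpha e_g$, so $\phi(\omega)\neq0$. The block is recovered for every value of the randomness, with bandwidth $(n-1)/s$.

\emph{Theorem~\ref{th:pub}.} Take $w=1$, $\set N_\kappa=\{\kappa\}$, and $\omega_\kappa=1$, and keep only the terms with $\kappa=j$. Node $j$ is then idle, \eqref{eq:van} is unchanged, and $m^*$ remains hidden. The rate is $(\rho-T)/(n-1)$.

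For the second rate, use the same code with $s$ replaced by $\rho-T+1$. Keep only $\kappa=j$, and set $P_{m,j,\bm b,u}=Z_{m,j,\bm b,u}$. Identity \eqref{eq:key} still holds for $0\leq i<s$. By solving Vandermonde systems, the user obtains
\begin{align*}
\sum_{m=1}^fZ_{m,j,\bm b,u}(\lambda_{j,u})\,c_j^{(m)}\bigl(\pi_j(\bm b,u)\bigr)
\end{align*}
for every $(\bm b,u)$ from the nodes $l\neq j$. Node $j$ is asked for the same $\alpha$ sums, with the coefficients $Z_{m,j,\bm b,u}(\lambda_{j,u})+[m=m^*]$. The differences are the symbols of the file. Each node sees one, possibly shifted, value of each polynomial, and the evaluation points are distinct. Hence, any $T$ queries are uniform. The total load is $1+(n-1)/(\rho-T+1)$, as required.

\emph{Theorem~\ref{th:lrc}.} Start from the $[k+d-1,k]$ code of Section~\ref{sec:main} with $w=1$, and apply the Pyramid construction \cite{Hua07}. That is, divide the systematic nodes into $k/r$ groups of size $r$, write each of $\delta-1$ parity nodes as the sum of the contributions of these groups, and store the contributions on separate nodes. The local codes are shortened and punctured MDS codes. Splitting does not decrease the weight of a codeword, and a single nonzero systematic node gives weight $d$. Hence, the code satisfies Definition~\ref{def:lrc}.

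The user sends the query of a split node to each of its parts and adds their answers. By linearity, this gives the original answer. Any $T$ nodes see at most $T$ of the original queries, and each of the $n$ nodes has load $1/(d-1-T)$.

\subsection{Converses for Retrieval}

The converses for retrieval and repair use the same coupling. It rests on the observation, familiar from \cite{SunJafar}, that a private answer serves every request. Fix a set $\set T$ of $T$ nodes and a list of requests for which $Q_{\set T}$ has the same distribution. Draw $Q_{\set T}$ once. Then, for each request, draw the user's variable $Q$ from its conditional distribution given $Q_{\set T}$. Each request is thereby served by a correct run of the protocol, and all runs share the answers $B\eqdef A_{\set T}$. Every information quantity below is conditioned on all of these draws, which are independent of the files. We omit this conditioning from the notation.

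We bound the joint entropy of the answers of one node from both sides and then eliminate it. Similar eliminations appear in outer bounds for exact-repair codes \cite{Tian14,Duu14}.

\begin{lemma}\label{lem:load}
Let $k\geq2$, $h\eqdef n-k-T+1$, and $j\in\Nat{k}$. Consider an $[n,k]$ MDS code and a protocol that satisfies Definition~\ref{def:ret} for the requests $(m,j)$, $m\in\Nat{f}$, and let $D\geq\beta(\Nat{n})$. Then every set $\set P$ of $h$ nodes with $j\notin\set P$ satisfies
\begin{align}
\beta(\set P)&\geq1-2D/f,\label{eq:I}\\
\beta_j+(h-1)\beta(\set P)&\geq h\,(1-2D/f).\label{eq:II}
\end{align}
\end{lemma}

\begin{IEEEproof}
Split the $k+T-2$ nodes outside $\set P\cup\{j\}$ into a set $\set T$ of size $T$ and a set $\set U$ of size $k-2$. Couple the $f$ requests through $\set T$, and let $A_l^{(m)}$ be the answer of node $l$ in run $m$. Define
\begin{align*}
S^{(m)}&\eqdef\bigl(A_j^{(m)},B,Y_{\set U}\bigr),\\
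\xi_p&\eqdef\tfrac1fH\bigl(A_p^{(1)},\ldots,A_p^{(f)}\bigr),\quad p\in\set P.
\end{align*}

We first show that
\begin{align}\label{eq:blind}
\sum_{m=1}^fI\bigl(X_j^{(m)};S^{(m)}\bigr)\leq D.
\end{align}
Pick $l_0\in\set T$, and let $\set T'\eqdef(\set T\setminus\{l_0\})\cup\{j\}$ and $V\eqdef(Y_{\set U},Y_{l_0})$. Then $S^{(m)}$ is a function of $\bigl(A_{\set T'}^{(m)},V\bigr)$. Since $V$ is the content of $k-1$ nodes other than $j$, it is independent of $Y_j$. Hence,
\begin{align*}
I\bigl(X_j^{(m)};S^{(m)}\bigr)&\leq I\bigl(X_j^{(m)};A_{\set T'}^{(m)}\big|V\bigr)\\
&=I\bigl(X_j^{(m)};A_{\set T'}^{(1)}\big|V\bigr).
\end{align*}
The equality holds because both sides are expectations of the same function of $Q_{\set T'}$, whose distribution is the same in runs $m$ and $1$. The files of node $j$ are independent given $V$, so the sum over $m$ is at most $H\bigl(A_{\set T'}^{(1)}\bigr)\leq D$. This proves \eqref{eq:blind}.

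Next, $S^{(m)}$ and $A_{\set P}^{(m)}$ determine $X_j^{(m)}$. For any $p\in\set P$, it follows that
\begin{align*}
1-I\bigl(X_j^{(m)};S^{(m)}\bigr)&=I\bigl(X_j^{(m)};A_{\set P}^{(m)}\big|S^{(m)}\bigr)\\
&\leq\beta(\set P)-H\bigl(A_p^{(m)}\big|Y_j,Y_{\set U},B\bigr).
\end{align*}
Since $Y_p$ is independent of $(Y_j,Y_{\set U})$, the sum over $m$ of the last entropy is at least
\begin{align*}
H\bigl(A_p^{(1)},\ldots,A_p^{(f)}\big|Y_j,Y_{\set U}\bigr)-H(B)\geq f\xi_p-D.
\end{align*}
Averaging over $m$ and using \eqref{eq:blind}, we get
\begin{align}\label{eq:up}
1\leq\beta(\set P)-\xi_p+2D/f,\quad p\in\set P,
\end{align}
which implies \eqref{eq:I}.

Finally, fix $p_0\in\set P$. The answers in all runs together determine $Y_j$, which has entropy $f$ even given $(Y_{p_0},Y_{\set U})$. Given this pair, only the answers of node $j$, of $\set T$, and of $\set P\setminus\{p_0\}$ remain unknown. Therefore,
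\begin{align}\label{eq:low}
1\leq\beta_j+D/f+\sum_{p\in\set P\setminus\{p_0\}}\xi_p.
\end{align}
Adding to \eqref{eq:low} the $h-1$ inequalities \eqref{eq:up} with $p\neq p_0$ gives \eqref{eq:II}.
\end{IEEEproof}

In what follows, $D=1/\Rt$ is the total load. If $2D\geq f$, then $\Rt\leq2/f$ and there is nothing to prove. Otherwise, define the scaled loads $\hat\beta_l\eqdef\beta_l/(1-2D/f)$. By Lemma~\ref{lem:load},
\begin{align}\label{eq:scaled}
\hat\beta(\set P)\geq1,\qquad\hat\beta_j+(h-1)\hat\beta(\set P)\geq h.
\end{align}
Moreover,
\begin{align}\label{eq:rate}
\Rt=\frac1{\hat\beta(\Nat{n})}+\frac2f.
\end{align}

\emph{Theorem~\ref{th:pub}.} Fix the worst $j$, and let $y$ be the mean of $\hat\beta_l$ over $l\neq j$. Averaging \eqref{eq:scaled} over $\set P$ gives $y\geq1/h$ and
\begin{align*}
\hat\beta(\Nat{n})\geq(n-1)y+\max\{0,\,h-h(h-1)y\}.
\end{align*}
The right-hand side is linear for $1/h\leq y\leq1/(h-1)$ and increasing beyond this interval. Its minimum is thus the smaller of $1+(n-1)/h$ and $(n-1)/(h-1)$, which equals $1/\Cp_\infty^{\mathsf{pub}}$. Now apply \eqref{eq:rate}.

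When the storing node is hidden, the same loads satisfy \eqref{eq:scaled} for every systematic $j$. The next lemma combines these inequalities.

\begin{lemma}\label{lem:avg}
Let $h\geq2$, and let $\set S$ consist of $k_0\geq h+1$ systematic nodes and $\rho_0$ parity nodes, where $1\leq\rho_0\leq k_0$. Suppose that $\hat\beta_j+(h-1)\hat\beta(\set P)\geq h$ for every systematic $j\in\set S$ and every $\set P\subseteq\set S\setminus\{j\}$ of size $h$. Then
\begin{align*}
\hat\beta(\set S)\geq\frac{|\set S|}{h-1+1/h}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $x$ and $y$ be the mean scaled loads of the systematic nodes and of the parity nodes of $\set S$, respectively. For $0\leq u\leq\min\{h,\rho_0\}$, average the hypothesis over all $(j,\set P)$ such that $\set P$ contains exactly $u$ parity nodes. This gives
\begin{align*}
(1-\theta_u)x+\theta_uy\geq\frac h{h^2-h+1},\quad\theta_u\eqdef\frac{(h-1)u}{h^2-h+1}.
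\end{align*}
We have $\theta_0=0$, and the largest $\theta_u$ is at least $\rho_0/|\set S|$. Indeed, if $h\leq\rho_0$, then $\theta_h\geq2/3>\rho_0/|\set S|$. Otherwise, $\theta_{\rho_0}\geq\rho_0/|\set S|$, because $(h-1)|\set S|\geq h^2-1\geq h^2-h+1$. Hence, some convex combination of the inequalities has $\hat\beta(\set S)/|\set S|$ as its left-hand side.
\end{IEEEproof}

\emph{Theorem~\ref{th:ret}.} If $k>n/2$, then $2\leq h\leq n-k<k$. Apply Lemma~\ref{lem:avg} with $\set S=\Nat{n}$, and use \eqref{eq:rate}.

\emph{Theorem~\ref{th:lrc}.} Let $\set S$ be a local group, and fix the files of all other groups to arbitrary values. The nodes of those groups become constant, so the user can compute their answers. What remains is a code on $\set S$ and the $a$ global parity nodes. It has length $r+d-1$, $r$ systematic nodes, and minimum distance at least $d$, and is therefore MDS.

On this code the protocol is still correct and $T$-private, and its loads are unchanged. Lemma~\ref{lem:load} applies with $h=d-T$ and with $D$ equal to the total load of the original protocol. Since $h\geq2$, $r\geq d\geq h+1$, and $1\leq\delta-1\leq r$, Lemma~\ref{lem:avg} applies to $\set S$. Summing over the local groups, which contain $n-a$ nodes in total, gives $\hat\beta(\Nat{n})\geq(n-a)/(h-1+1/h)$. The claim follows from \eqref{eq:rate}.

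\subsection{Converse for Repair}

It remains to prove the lower bound of Theorem~\ref{th:rep}. Let $\bar\beta\eqdef\beta(\Nat{n})/n$, so that the bandwidth is $(n-1)\bar\beta$, and let $t\in\Nat{k}$. Order the nodes, and cut the order into consecutive sets $\set J$, $\set T$, $\set P$, and $\set V$ of sizes $t$, $T$, $\rho-T$, and $k-t$, respectively. Couple the repairs of the nodes $j\in\set J$ through $\set T$. Let $A_l^{(j)}$ be the answer of node $l$ in the repair of $j$, and define
\begin{align*}
x_l\eqdef H\bigl((A_l^{(j)})_{j\in\set J}\bigr),\quad l\notin\set J\cup\set T.
\end{align*}
This quantity depends only on $l$, $\set J$, and $\set T$. Let $\bar x$ be its mean over all orders and all such $l$. Clearly, $\bar x\leq t\bar\beta$.

Given $Y_{\set V}$, the content $Y_{\set J}$ has entropy $t$. Its nodes can be repaired one after the other, in the given order, from $Y_{\set V}$, $B$, the answers of $\set P$, and the $\binom t2$ answers of later nodes of $\set J$ to earlier ones. Averaging over the orders, we get
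\begin{align}\label{eq:r1}
t\leq T\bar\beta+(\rho-T)\bar x+\tbinom t2\bar\beta.
\end{align}
With $\bar x\leq t\bar\beta$, this gives $1/\bar\beta\leq\rho-T+T/t+(t-1)/2$, which is the bound with \eqref{eq:D1}.

Now let $t\leq k-T$, and cut $\set V$ into consecutive sets $\set P'$ and $\set U$ of sizes $T$ and $k-t-T$. For $j\in\set J$, the set $\set O\eqdef(\set J\setminus\{j\})\cup\set T\cup\set U$ has $k-1$ nodes, so its answers are independent of $Y_j$. Hence,
\begin{align*}
1&=I\bigl(Y_j;A_{\set P\cup\set P'}^{(j)}\big|A_{\set O}^{(j)}\bigr)\\
&\leq\beta(\set P\cup\set P')-H\bigl(A_{\set P'}^{(j)}\big|Y_{\set J},Y_{\set U},B\bigr).
\end{align*}
The $k$ nodes of $\set J\cup\set U\cup\set P'$ have independent contents. Thus, the sum over $j\in\set J$ of the last entropy is at least
\begin{align*}
H\bigl((A_{\set P'}^{(j)})_{j\in\set J}\big|Y_{\set J},Y_{\set U}\bigr)-H(B)\geq\sum_{l\in\set P'}x_l-\beta(\set T).
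\end{align*}
Summing over $j\in\set J$ and averaging over the orders, we get
\begin{align}\label{eq:r2}
t\leq t\rho\bar\beta-T\bar x+T\bar\beta.
\end{align}
Adding $T$ times \eqref{eq:r1} to $\rho-T$ times \eqref{eq:r2} eliminates $\bar x$ and leaves
\begin{align*}
\rho t\leq\Bigl(t\rho(\rho-T)+\rho T+T\tbinom t2\Bigr)\bar\beta.
\end{align*}
Equivalently, $1/\bar\beta\leq\rho-T+T/t+T(t-1)/(2\rho)$. This is the bound with \eqref{eq:D2}, and the proof is complete.

\section{Conclusion}

We proved that an explicit MDS array code supports PIR of unstriped files at rate $(n-k-T)/n$ and private repair with bandwidth $(n-1)/(n-k-T)$, and we gave converses for all MDS codes and all single-round zero-error protocols. For $k\geq2$, the converse is asymptotically exact when the storing node is public. When the node is hidden, we did not close the terms $1/(n-k-T+1)$ in Theorem~\ref{th:ret} and $\Delta$ in Theorem~\ref{th:rep}, so the exact optima for fixed $n$, $k$, and $T$ remain open. Theorem~\ref{th:lrc} shows that the compatibility of LRCs with the MDS-PIR capacity depends on striping.

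\begin{thebibliography}{20}

\bibitem{cho95}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 1995.

\bibitem{SunJafar}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{BanUlu}
K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

\bibitem{taj18}
R.~Tajeddine, O.~W. Gnilke, and S.~El~Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{FGHK}
R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017.

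\bibitem{KLRG-ITW}
S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell~i~Amat, ``Local reconstruction codes: A class of MDS-PIR capacity-achieving codes,'' arXiv:1809.06648, 2018.

\bibitem{KLRG}
S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell~i~Amat, ``Achieving maximum distance separable private information retrieval capacity with linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.

\bibitem{Hua07}
C.~Huang, M.~Chen, and J.~Li, ``Pyramid codes: Flexible schemes to trade space for access efficiency in reliable data storage systems,'' in \emph{Proc. IEEE Int. Symp. Netw. Comput. Appl.}, 2007.

\bibitem{Hua12}
C.~Huang \emph{et al.}, ``Erasure coding in Windows Azure storage,'' in \emph{Proc. USENIX Annu. Tech. Conf.}, 2012.

\bibitem{Kam14}
G.~M. Kamath, N.~Prakash, V.~Lalitha, and P.~V. Kumar, ``Codes with local regeneration and erasure correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

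\bibitem{LTFH}
J.~Lavauzelle, R.~Tajeddine, R.~Freij-Hollanti, and C.~Hollanti, ``Private information retrieval schemes with regenerating codes,'' arXiv:1811.02898, 2018.

\bibitem{LKH}
J.~Li, D.~Karpuk, and C.~Hollanti, ``Towards practical private information retrieval from MDS array codes,'' arXiv:1909.10289, 2019.

\bibitem{SunTian}
H.~Sun and C.~Tian, ``Breaking the MDS-PIR capacity barrier via joint storage coding,'' arXiv:1908.07091, 2019.

\bibitem{Xu26}
J.~Xu, L.~Shi, P.~Lan, and W.~Fang, ``Private information retrieval from joint systematic MDS-coded with non-colluding servers: Bounds and constructions,'' arXiv:2606.22802, 2026.

\bibitem{Dim10}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{YeBarg}
M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.

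\bibitem{Kru24}
S.~Kruglik, H.~M. Kiah, S.~H. Dau, and E.~Yaakobi, ``Private repair of a single erasure in Reed-Solomon codes,'' arXiv:2405.06583, 2024.

\bibitem{RTGE}
A.~S. Rawat, I.~Tamo, V.~Guruswami, and K.~Efremenko, ``MDS code constructions with small sub-packetization and near-optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

\bibitem{Tian14}
C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.

\bibitem{Duu14}
I.~M. Duursma, ``Outer bounds for exact repair codes,'' arXiv:1406.4852, 2014.

\end{thebibliography}

\end{document}
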